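# Designing Prior-Independent Contracts for Trading Private Data Under Arbitrary Real-Valued Queries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A buyer wants to estimate a query on private data with worst-case mean squared error $K$, and must pay each seller for her loss of differential privacy. Seller $i$ has cost $v_i\,l(\epsilon_i)$ for a loss $\epsilon_i$. The valuations $v_i$ are i.i.d. from an unknown distribution on a known interval, and only the data need protection. Our benchmark is the least expected payment of a Bayesian mechanism that knows the distribution, serves every valuation in the interval, and may use any differentially private algorithm. For every bounded real-valued query and every cost function satisfying $l(2x)=O(l(x))$, we construct a dominant-strategy truthful contract that does not know the distribution. Its root mean squared error is at most $13\sqrt K$, and its expected payment is within a factor of the benchmark that depends only on $l$. If no single seller can move the query by more than $\sqrt K$, or if the query is a sum of vectors of any dimension, the payment factor is 22, with no growth condition on $l$ and a larger absolute constant in the error. No constant payment factor is possible for all real-valued queries when the error factor is below 2, nor for all vector-valued queries at any fixed error factor. The general contract is not claimed to be efficient. We give a polynomial-time version for linear costs and nonnegative multilinear queries that no single seller can move by more than $\sqrt K$.

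**INDEX TERMS** Contract Design, Differential Privacy, Information Asymmetry, Prior-Independent Mechanisms

## I. INTRODUCTION

An institution that buys a statistic computed from personal data has to decide how much privacy to take from each person and what to pay for it. Differential privacy [2] measures what is taken. The payment is harder to set, because people value their privacy differently and can overstate what it costs them.

Khalili, Zhang and Liu [1] study this transaction with one buyer, $n$ sellers and a trusted broker. The buyer names a query and an accuracy level. The broker assigns each seller a privacy loss and a payment, then releases a private estimate. They show that a biased algorithm lowers the cost of the transaction, and they extend it to nonlinear queries, multi-dimensional data and valuations drawn from an unknown distribution.

Their contracts are optimal in a restricted sense. The algorithm comes from one parametric family, the privacy losses are fixed by a minimization principle, and the payment is the smallest that implements those losses. This leaves open how little the buyer could pay if the algorithm and the mechanism were both unrestricted, and whether a broker who does not know the distribution of valuations can approach that amount. The restriction matters: in Section VII, the cost-minimizing mechanism of [1] overpays by a factor linear in $n$.

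We answer both questions up to constant factors in payment and error. We keep the cost model $v_i\,l(\epsilon_i)$ of [1], take the valuations to be i.i.d. on a known interval, and compare with the best Bayesian mechanism for that interval. The distribution may be irregular, have atoms or be highly skewed. Our contributions are as follows.

- **A contract for every real-valued query.** If the query is bounded and $l(2x)=O(l(x))$, one truthful mechanism is within a constant factor of the optimal payment under all distributions, with error at most 13 times the target. If no seller alone can move the query by more than the target error, the payment factor is 22 for every $l$, with error factor 144 (Theorem 4).
- **A description of the achievable privacy losses.** For a bounded real-valued query, the lower bound of [1], imposed on every coalition of sellers, is also sufficient up to constants (Theorems 1 and 2).
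- **Extensions.** Sums of vectors admit constants independent of the dimension (Theorem 7). For linear costs and nonnegative multilinear queries with no influential seller, the contract runs in polynomial time (Theorem 5).
- **Limits.** For linear costs, an error factor below 2 forces an unbounded payment factor on some real-valued queries. On some nonlinear vector-valued queries, every fixed error factor does (Theorems 6 and 8).

The proof rests on two facts. First, if two assignments of privacy losses each permit an accurate answer to a real-valued query, then, up to constants, so does their coordinatewise minimum. Second, the information rent of the sellers is bounded by the rate at which an optimal cost grows when bids are raised at random. Our mechanism raises a random fraction of the bids, so the rent integrates to the cost of a more expensive market. The first fact lets us serve that market by combining three runs of the optimal mechanism.

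Section II reviews earlier work. Sections III and IV characterize the achievable privacy losses, and Section V defines the benchmark. Section VI presents the contract and Section VII an example. Sections VIII and IX treat nonlinear and multi-dimensional queries further, and Section X concludes. Longer proofs are in Section XI.

## II. RELATED WORK

The closest papers are [1], [3], [4] and [6]. Ghosh and Roth [3] introduced privacy auctions for a sum of bits. They compare with envy-free mechanisms and ask whether that benchmark can be justified or improved. Dandekar, Fawaz and Ioannidis [4] treat weighted sums under a budget. Fallah et al. [6] design Bayesian mechanisms for mean estimation, using linear estimators and a known, regular distribution of valuations. Fleischer and Lyu [5] also assume known distributions, but handle valuations that reveal information about the data, which we do not. We know of no earlier contract that competes with the Bayesian optimum for arbitrary real-valued queries without knowing the distribution.

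When privacy losses are given in advance, heterogeneous mean and frequency estimation is studied in [7], [8]. Cummings and Durfee [9] modify a general function to meet individual sensitivity bounds. Our algorithms use known tools: the exponential mechanism [10] in the smoothed inverse-sensitivity form of Asi and Duchi [11], and a variant of McShane's extension formula [12]. Measuring optimal error by a modulus of continuity also follows [11].

In auction theory, Bulow and Klemperer [14] showed that extra competition can replace knowledge of the distribution. Slack in accuracy plays that role here. Pricing one group from the bids of another goes back to [15], and prior-independent and prior-free revenue guarantees appear in [16], [17], [18]. Those settings allow the auctioneer to decline a trade, whereas our buyer must meet the accuracy target at every bid vector. For procurement with such a requirement, [19], [20] study worst-case overpayment and [21] minimizes payment under a known distribution.

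Our payments follow Myerson [13]. Random modification of bids was used in [22] to compute payments implicitly. We use it to bound them, through the Margulis–Russo formula [23].

## III. PRELIMINARIES

### A. DIFFERENTIAL PRIVACY AND ACCURACY

The sellers are $\mathcal N=\{1,\dots,n\}$, and a database is $D=(d_1,\dots,d_n)\in X^n$ for an arbitrary nonempty set $X$. A *query* is a bounded function $Q:X^n\to\mathbb R^m$. It is *real-valued* if $m=1$. Norms are Euclidean, and $N(b)$ denotes Laplace noise with scale $b$ and variance $2b^2$.

A *profile* is a vector $\epsilon\in[0,\infty)^n$. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and set
$$\epsilon(S)=\sum_{i\in S}\epsilon_i,\qquad \delta(D,D')=\sum_{i:\,d_i\ne d_i'}\epsilon_i .$$

**Definition 1 (Privacy):** A randomized algorithm $A$ is $\epsilon$-private if
$$\Pr\{A(D)\in B\}\le e^{\epsilon_i}\Pr\{A(D')\in B\}$$
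for every Borel set $B$, every $i$, and all $D,D'$ that differ only in entry $i$.

For arbitrary $D,D'$, the same inequality follows with factor $e^{\delta(D,D')}$.

**Definition 2 (Accuracy):** For $K>0$, algorithm $A$ is $K$-accurate if $E\|A(D)-Q(D)\|^2\le K$ for every $D$. The set $\mathcal E(K)$ consists of the profiles $\epsilon$ for which some algorithm is $\epsilon$-private and $K$-accurate.

This set is closed under increasing coordinates. By the Laplace mechanism [2], it contains $(\bar\epsilon,\dots,\bar\epsilon)$ for all large $\bar\epsilon$.

### B. A LOWER BOUND FOR EVERY COALITION

**Definition 3 (Influence):** The influence of $S\subseteq\mathcal N$ is
$$\omega(S)=\sup\{\|Q(D)-Q(D')\| : d_i=d_i'\text{ for all } i\notin S\}.$$
For $\alpha>0$, let
$$\mathcal C(\alpha)=\{\epsilon:\ \omega(S)\le\alpha\, e^{\epsilon(S)/2}\ \text{ for all } S\subseteq \mathcal N\}. \tag{1}$$

Taking logarithms shows that $\mathcal C(\alpha)$ is a polyhedron defined by covering constraints. The next theorem uses the argument that [1, Theorem 1] applies to the sum query.

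**Theorem 1:** If $\epsilon\in\mathcal E(K)$, then $\omega(S)\le\sqrt K\,(1+e^{\epsilon(S)/2})$ for every $S$. In particular, $\mathcal E(K)\subseteq\mathcal C(2\sqrt K)$.

*Proof.* Let $D,D'$ agree outside $S$. Privacy gives
$$E\|A(D)-Q(D')\|^2\le e^{\epsilon(S)}E\|A(D')-Q(D')\|^2\le e^{\epsilon(S)}K .$$
Also $E\|A(D)-Q(D)\|^2\le K$. The triangle inequality in $L^2$ gives the claim. ■

## IV. BIASED ALGORITHMS FOR AN ARBITRARY QUERY

We next show that the constraints (1) suffice, up to constants.

**Theorem 2:** Let $\epsilon\in\mathcal C(\alpha)$.

(a) For every $m$, we have $4m\,\epsilon\in\mathcal E(11\alpha^2)$.

(b) If $m=1$ and $s>0$, then $8(1+s)\,\epsilon\in\mathcal E\big((\tfrac12+\tfrac4s)^2\alpha^2\big)$.

(c) If $m=1$ and $\omega(\{i\})\le\alpha$ for every $i$, then $\epsilon\in\mathcal E(36\alpha^2)$.

*Proof.* (a) For $z\in\mathbb R^m$, define
$$h(D,z)=\inf\{\delta(D,D'):\|Q(D')-z\|<\alpha\},$$
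with $\inf\emptyset=\infty$. As a function of $z$, it takes finitely many values and has open sublevel sets. Output $z$ with density proportional to $e^{-2m\,h(D,z)}$. Changing entry $i$ changes this weight, and its integral, by a factor at most $e^{2m\epsilon_i}$. The algorithm is therefore $4m\epsilon$-private.

Put $r=\|z-Q(D)\|/\alpha$. The weight equals 1 when $r<1$. When $r\ge3$, every $D'$ in the infimum satisfies $e^{\delta(D,D')/2}\ge r-1$ by (1), so the weight is at most $(r-1)^{-4m}$. Using polar coordinates and $r\le\frac32(r-1)$,
$$E[r^2]\le 9+\int_3^\infty m\,r^{m+1}(r-1)^{-4m}\,dr\le 9+\frac{6m}{3m-2}\Big(\frac3{16}\Big)^m<11 .$$

(b) Define the biased query
$$\tilde Q(D)=\sup_{D'}\Big\{Q(D')-\frac\alpha2\,e^{\delta(D,D')}\Big\}.$$
With $x=e^{\delta(D,D')/2}$, the expression in braces is at most $Q(D)+\alpha(x-x^2/2)$. At $D'=D$ it equals $Q(D)-\alpha/2$. Hence $|\tilde Q-Q|\le\alpha/2$, and the supremum may be restricted to $x\le1+\sqrt2$, where $e^{\delta(D,D')}<6$.

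For such $D'$, replacing $D$ by $D''$ lowers the expression by at most $3\alpha(e^{\delta(D,D'')}-1)$. By symmetry,
$$|\tilde Q(D)-\tilde Q(D'')|\le3\alpha\,(e^{\delta(D,D'')}-1). \tag{2}$$
For $t\ge0$ we have $e^t-1\le te^t\le e^{(1+s)t}/(es)$. Thus $2(1+s)\epsilon$ satisfies (1) for the query $\tilde Q$ with parameter $3\alpha/(es)$. Applying (a) to $\tilde Q$ gives root mean squared error at most
$$\frac\alpha2+\frac{3\sqrt{11}\,\alpha}{es}\le\Big(\frac12+\frac4s\Big)\alpha .$$

(c) Changing entry $i$ changes $\tilde Q$ by at most $4\alpha\epsilon_i$. For $\epsilon_i\le1/2$ this follows from (2). Otherwise the change is at most $\omega(\{i\})+\alpha\le2\alpha$. So $\tilde Q(D)+N(4\alpha)$ is $\epsilon$-private, with mean squared error at most $\alpha^2/4+32\alpha^2$. ■

The contract depends on the following closure property.

**Lemma 1:** If $\epsilon\in\mathcal C(\alpha)$ and $\epsilon'\in\mathcal C(\alpha')$, then $\epsilon\wedge\epsilon'\in\mathcal C(\alpha+\alpha')$.

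*Proof.* Split $S$ into $S_1=\{i\in S:\epsilon_i\le\epsilon_i'\}$ and $S_2=S\setminus S_1$. Changing the entries in $S_1$ first and those in $S_2$ next gives
$$\omega(S)\le\omega(S_1)+\omega(S_2)\le\alpha e^{\epsilon(S_1)/2}+\alpha' e^{\epsilon'(S_2)/2}\le(\alpha+\alpha')\,e^{(\epsilon\wedge\epsilon')(S)/2}.\qquad■$$

## V. PROBLEM FORMULATION

A contract guarantees seller $i$ the privacy level $\epsilon_i$ and pays her $p_i$. As in [1], her cost depends on the guaranteed level, she cannot falsify her data, and her valuation needs no privacy protection.

**Assumption 1:** Seller $i$ has utility $p_i-v_i\,l(\epsilon_i)$. The public function $l$ is continuous and increasing, with $l(0)=0$. The valuations lie in a known interval $[0,\bar v]$.

For $\gamma\ge1$, let $\kappa(\gamma)=\sup_{x>0}l(\gamma x)/l(x)$. We always have $\kappa(1)=1$. If $l(2x)=O(l(x))$ uniformly in $x>0$, then every $\kappa(\gamma)$ is finite. The costs $l(x)=x^r$ of [1] give $\kappa(\gamma)=\gamma^r$. Statements involving $\kappa(\gamma)$ assume that it is finite.

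### A. CONTRACT UNDER FULL INFORMATION

Suppose the valuations are known, and let $c^*$ be the minimum of $\sum_i v_i\,l(\epsilon_i)$ over $\mathcal C(2\sqrt K)$. By Theorem 1, every individually rational $K$-accurate contract pays at least $c^*$, whatever algorithm it uses. By Theorem 2(b), a payment of $\kappa(8+8s)\,c^*$ buys root mean squared error $(1+8/s)\sqrt K$. For linear costs, $c^*$ is the value of a covering linear program.

### B. THE BENCHMARK FOR PRIVATE VALUATIONS

From now on, the valuations are private and i.i.d. with an arbitrary distribution $F$ on $[0,\bar v]$. We write $V$ for a draw from $F$, and $\bar F(t)=\Pr\{V>t\}$.

A *competitor* is a possibly randomized mechanism that knows $F$. It maps each report vector in $[0,\bar v]^n$ to payments and a profile in $\mathcal E(K)$. Let $\Pi_i(s)$ and $Y_i(s)$ be the expectations of $p_i$ and $l(\epsilon_i)$, assumed finite, when seller $i$ reports $s$ and the other reports are drawn from $F$. A competitor must satisfy only the Bayesian constraints
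$$\Pi_i(s)-sY_i(s)\ \ge\ \max\{0,\ \Pi_i(t)-sY_i(t)\}\qquad\text{for all } s,t\in[0,\bar v]. \tag{3}$$
Let $\mathrm{OPT}(F,K)$ be the infimum of the expected total payment over all competitors.

**Definition 4:** A mechanism that does not depend on $F$ is $(\lambda,\rho)$-competitive if the following hold.

1. Whatever the others report, truthful reporting maximizes a seller's utility (IC) and makes it nonnegative (IR).
2. Every profile it selects lies in $\mathcal E(\lambda^2K)$.
3. For every $F$, its expected total payment is at most $\rho\cdot\mathrm{OPT}(F,K)$.

Our mechanism satisfies IC and IR for every outcome of its coins. Our impossibility results need them only in expectation over the coins.

## VI. CONTRACT DESIGN UNDER INFORMATION ASYMMETRY

### A. THE MECHANISM

The mechanism optimizes over a set of profiles fixed in advance.

**Definition 5:** A $\gamma$-range is a compact set $\mathcal P$ of profiles with the following property. For all $\epsilon^1,\epsilon^2,\epsilon^3\in\mathcal E(K)$, some $\epsilon\in\mathcal P$ satisfies $\epsilon\le\gamma\,(\epsilon^1\wedge\epsilon^2\wedge\epsilon^3)$.

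Before collecting the reports $\hat v_i$, divide the sellers into groups $G_1,G_2,G_3$ of size $k=\lfloor n/3\rfloor$ and a remainder $G_0$ of at most two sellers. Arrange $G_1,G_2,G_3$ in a cycle. For each of them, call the next group its *partner group* and the remaining one its *pricing group*. Match its members one-to-one with those of its partner group.

**Algorithm 1: The mechanism $M(\mathcal P)$**

For each $G\in\{G_1,G_2,G_3\}$, do the following.

1. Let $Z(t)$ be the number of reports in the pricing group that exceed $t$. Define
$$\psi(s)=\int_0^s\frac{k+1}{1+Z(t)}\,dt .$$
2. Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, draw independent Bernoulli$(\theta)$ variables $\xi_i$ for $i\in G$. Set $w_i=\max\{\hat v_i,\xi_iu_i\}$, where $u_i$ is the report of the partner of $i$.
3. Using a fixed measurable tie-breaking rule, choose a minimizer $\epsilon^G(w)$ in
$$\Gamma(w)=\min_{\epsilon\in\mathcal P}\ \sum_{i\in G}\psi(w_i)\,l(\epsilon_i). \tag{4}$$
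4. Write $y_i(w)=l(\epsilon^G_i(w))$. Assign each $i\in G$ the privacy level $\epsilon^G_i(w)$ and pay her
$$p_i=w_i\,y_i(w)+\int_{w_i}^{\bar v}y_i(t,w_{-i})\,dt . \tag{5}$$

For $G_0$, choose $\epsilon\in\mathcal P$ minimizing $\sum_{i\in G_0}l(\epsilon_i)$. Assign each $i\in G_0$ the level $\epsilon_i$ and pay her $\bar v\,l(\epsilon_i)$.

The function $\psi$ estimates $\int_0^s dt/\bar F(t)$, which replaces Myerson's virtual cost. This integral is increasing for every $F$, so no regularity or ironing is needed. Step 2 controls the information rent.

### B. PAYMENT AND ACCURACY

**Theorem 3:** Let $\mathcal P$ be a $\gamma$-range. Under Assumption 1, $M(\mathcal P)$ satisfies IC and IR for every outcome of its coins. Its profile always dominates the coordinatewise minimum of four elements of $\mathcal P$. For i.i.d. valuations with any distribution $F$,
$$E\sum_{i\in\mathcal N}p_i\ \le\ 22\,\kappa(\gamma)\,\mathrm{OPT}(F,K).$$

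*Proof.* See Appendix. ■

Combining this with Section IV gives the main result.

**Theorem 4:** Let $Q$ be any bounded real-valued query and let $K>0$. Suppose Assumption 1 holds and the valuations are i.i.d.

(a) For every $\eta>0$, there is a $\big(12+\eta,\ 22\,\kappa(8+768/\eta)\big)$-competitive mechanism.

(b) If $\omega(\{i\})\le\sqrt K$ for every $i$, there is a $(144,22)$-competitive mechanism, with no growth condition on $l$.

*Proof.* Choose $\bar\epsilon\ge0$ with $6\sqrt K e^{\bar\epsilon/2}\ge\omega(\mathcal N)$. Capping coordinates at $\bar\epsilon$ preserves membership in $\mathcal C(6\sqrt K)$. By Theorem 1 and Lemma 1,
$$\mathcal P=\gamma\cdot\big(\mathcal C(6\sqrt K)\cap[0,\bar\epsilon]^n\big) \tag{6}$$
is a $\gamma$-range. By Theorem 3 and Lemma 1, the selected profile dominates $\gamma\epsilon$ for some $\epsilon\in\mathcal C(24\sqrt K)$.

For (a), take $s=96/\eta$ and $\gamma=8(1+s)$, and apply Theorem 2(b). For (b), take $\gamma=1$ and apply Theorem 2(c). ■

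*Remark 1:* Competitors must serve all of $[0,\bar v]$, as the mechanisms of [1] do. This can be relaxed if any one seller can be left out, meaning that for each $j$ some profile in $\mathcal E(K)$ has $\epsilon_j=0$. Theorem 3 then also holds against competitors that serve only a shorter interval $[0,\bar v']$ containing the support of $F$. In that case a loose bound $\bar v$ does not weaken the guarantee.

## VII. EXAMPLE

Minimizing reported cost does not give such a guarantee, even with slack in accuracy. The reason resembles the overpayment in path auctions [19].

Let $l(x)=x$, $K=1$ and $X=[0,1]$. Fix $\lambda\ge1$ and an integer $r\ge2$, and put $g=\lceil2\lambda\rceil$. The query is a sum of $g$ products of $r$ entries each and of $gr$ single entries. Each of the $n=2gr$ sellers appears in exactly one term. Let $\bar v=r$, and let $F$ be the point mass at 1.

Run mechanism $M_2$ of [1], using the algorithm of [1, Section VIII], at the relaxed accuracy $\lambda^2$. It gives term $j$ a coefficient $a_j\in[0,1]$, adds $N(b)$, and minimizes reported cost subject to
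$$\Big(\sum_j\frac{1-a_j}2\Big)^2+2b^2=\lambda^2 .$$
Each seller in term $j$ loses $a_j/b$. Since $\sum_j(1-a_j)<g$, some product has a positive coefficient.

Consider a seller in a single-entry term who reports less than $r$, while everyone else reports 1. Her coefficient must be 1, since otherwise moving weight to her from that product would lower the cost. Her privacy loss is therefore at least $\sqrt2/\lambda$ at all such reports. The payment rule [1, Theorem 8] gives her at least $r\sqrt2/\lambda$. The total payment is at least $nr/(\sqrt2\lambda)$, which is of order $n^2$ for fixed $\lambda$.

A competitor can instead use $b=1/2$ and buy $\epsilon_i=2$ at unit price 1. If exactly one seller reports above 1, it drops her term and neither buys from her nor pays her. The mean squared error is then at most $3/4$. If several do, it buys from everyone at unit price $\bar v$. This satisfies (3), so $\mathrm{OPT}(F,1)\le2n$. The mechanism of Theorem 4(b) thus pays at most $44n$ in expectation.

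## VIII. NON-LINEAR QUERIES

The range (6) has exponentially many constraints. For an important class of nonlinear queries, it can be replaced by a small linear program built from the algorithm of [1]. Let $X=[0,1]$ and
$$Q(D)=\sum_{j=1}^q c_j\prod_{i\in T_j}d_i,\qquad c_j\ge0,\quad T_j\subseteq\mathcal N. \tag{7}$$
This class includes nonnegative weighted sums, and counts of the edges or triangles of a public network whose members all have a private attribute.

**Theorem 5:** Let $Q$ have the form (7), with $\sum_{j:\,i\in T_j}c_j\le\sqrt K$ for every $i$. Under Assumption 1 and i.i.d. valuations, there is a $(56,22)$-competitive mechanism that releases
$$\sum_j c_j\Big(a_j\prod_{i\in T_j}d_i+\frac{1-a_j}2\Big)+N(32\sqrt K) \tag{8}$$
for some $a\in[0,1]^q$. If $l(x)=x$, the contract is computed by solving $O(n^2)$ linear programs of size polynomial in $n$ and $q$.

*Proof.* See Appendix. ■

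For general real-valued queries, the error factor $12+\eta$ cannot be brought below 2.

**Theorem 6:** Let $l(x)=x$ and $1\le\lambda<2$. There are $K,c>0$, depending only on $\lambda$, with the following property. For every $n\ge3$, there is a real-valued query on $\{0,1\}^n$ for which every $(\lambda,\rho)$-competitive mechanism has $\rho\ge c\ln(n-1)$.

*Proof.* See Appendix. ■

## IX. MULTI-DIMENSIONAL DATA

Since $X$ is arbitrary, Theorem 4 already covers multi-dimensional records. We now allow the answer to be a vector. Call $Q$ *additive* if $Q(D)=\sum_i f_i(d_i)$ for bounded functions $f_i:X\to\mathbb R^m$. The query of [1, Section IX] is additive.

**Theorem 7:** Suppose Assumption 1 holds and the valuations are i.i.d.

(a) Every bounded query into $\mathbb R^m$ has an $(80,\,22\,\kappa(4m))$-competitive mechanism.

(b) Every additive query, in any dimension, has a $(16,22)$-competitive mechanism.

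*Proof.* See Appendix. ■

For a real-valued query and linear costs, part (a) gives the pair $(80,88)$. Some dependence on the dimension in part (a) is necessary.

**Theorem 8:** Let $l(x)=x$, $\lambda\ge1$ and $n\ge3$. There are a bounded vector-valued query and a $K>0$ for which every $(\lambda,\rho)$-competitive mechanism has $\rho\ge\frac1{48}\ln(n-1)$.

*Proof.* See Appendix. ■

## X. CONCLUSION

With i.i.d. valuations and costs satisfying $l(2x)=O(l(x))$, a broker can buy any bounded real-valued query without knowing the distribution of valuations. The broker loses only constant factors in payment and error against the best Bayesian mechanism using any private algorithm. We have not optimized the constants. For linear costs, the infimum of the error factors that permit a constant payment factor on all real-valued queries lies between 2 and 12, and its value remains open. Our results do not cover non-identically distributed valuations or valuations that must themselves be kept private.

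## XI. APPENDIX

We begin with two lemmas used for Theorem 3.

**Lemma 2:** Fix a competitor and let $P_i=E\,\Pi_i(V)$. Then
$$\bar v\,Y_i(\bar v)\le P_i,\qquad \int_{\{t\ge 0:\,\bar F(t)>0\}}\frac{E[Y_i(V)\mathbf 1\{V>t\}]}{\bar F(t)}\,dt\le P_i .$$

*Proof.* By (3) and the envelope argument of [13], $Y_i$ is nonincreasing and
$$\Pi_i(s)\ge sY_i(s)+\int_s^{\bar v}Y_i(t)\,dt .$$
The right side is at least $\bar vY_i(\bar v)$, which proves the first claim. Taking expectations gives
$$P_i\ge E[VY_i(V)]+\int_0^{\bar v}(1-\bar F(t))\,Y_i(t)\,dt .$$
For the second claim, write $1/\bar F=1+(1-\bar F)/\bar F$. The first summand contributes $E[VY_i(V)]$. The second contributes at most the last integral, because $E[Y_i(V)\mathbf 1\{V>t\}]\le\bar F(t)Y_i(t)$. ■

**Lemma 3:** Let $Z(t)$ count how many of $k$ independent draws from $F$ exceed $t$. Put
$$\psi'(t)=\frac{k+1}{1+Z(t)},\qquad \Lambda=\sup_{t\in[0,\bar v]}\frac{1+Z(t)}{1+(k+1)\bar F(t)},\qquad c_0=1+2\sqrt2 .$$
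Then $E\Lambda\le c_0$. Whenever $\bar F(t)>0$, we also have $E\psi'(t)\le1/\bar F(t)$ and $E[\Lambda\psi'(t)]\le c_0/\bar F(t)$.

*Proof.* Let $U(p)$ count how many of $k$ independent uniform variables on $[0,1]$ are below $p$. By the quantile coupling, we may take $Z(t)=U(\bar F(t))$. For $p<p'$, the conditional law of $U(p)$ given the counts at levels $p'$ and above is Binomial$(U(p'),p/p')$. So $U(p)/p$ is a martingale as $p$ decreases.

Set $p_0=1/(k+1)$ and $W=p_0\sup_{p\ge p_0}U(p)/p$. Doob's $L^2$ inequality gives $EW^2\le4E\,U(p_0)^2\le8$. The ratio defining $\Lambda$ is at most $\max\{1,W\}$ when $\bar F(t)\ge p_0$. Otherwise it is at most $1+U(p_0)\le1+W$. Hence $E\Lambda\le c_0$.

Since $Z(t)$ is binomial with parameter $p=\bar F(t)$,
$$E\psi'(t)=\frac{1-(1-p)^{k+1}}{p}\le\frac1p .$$
Harris's inequality [24] states that a bounded nondecreasing function and a bounded nonincreasing function of independent real variables have nonpositive covariance. It applies to $\Lambda$ and $\psi'(t)$ and gives the last claim. ■

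**Proof. [Theorem 3]** Each group takes its coordinates from an element of $\mathcal P$, which proves the claim about the profile. Fix $G\in\{G_1,G_2,G_3\}$, and note that $1\le\psi'\le k+1$.

*Step 1: Incentives.* The report of $i\in G$ affects neither $\psi$, nor $u_i$, nor $w_{-i}$. The minimum (4) is a concave Lipschitz function of the coefficient $\psi(w_i)$, with supergradient $y_i(w)$. Therefore $y_i(\cdot,w_{-i})$ is nonincreasing, and
$$\Gamma(s',w_{-i})-\Gamma(s,w_{-i})=\int_s^{s'}y_i(t,w_{-i})\,\psi'(t)\,dt . \tag{9}$$
Through her report, seller $i$ chooses $w_i=s\in[\xi_iu_i,\bar v]$ and obtains utility
$$(s-v_i)\,y_i(s,w_{-i})+\int_s^{\bar v}y_i(t,w_{-i})\,dt .$$
This expression is nondecreasing for $s\le v_i$. For $s\ge v_i$, it is nonincreasing and nonnegative. The best available choice is thus $\max\{v_i,\xi_iu_i\}$, which truthful reporting produces. Sellers in $G_0$ cannot affect their contracts and are paid at least their costs. This proves IC and IR.

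*Step 2: Splitting the rent.* Assume truthful reports. Let $E'$ denote expectation conditional on the pricing group's valuations, which fixes $\psi$ and $\Lambda$. The vectors $v=(v_i)_{i\in G}$ and $u=(u_i)_{i\in G}$ remain independent, each with i.i.d. entries from $F$.

Since $\psi(s)\ge s$ and $w_i\ge v_i$, equation (5) gives
$$\sum_{i\in G}p_i\le\Gamma(w)+\sum_{i\in G}\int_{v_i}^{\bar v}y_i(t,w_{-i})\,dt .$$
By the definition of $\Lambda$, we have $1\le\Lambda\big(\bar F(t)+\frac1{k+1}\big)\psi'(t)$ for every $t$. Also, $\Gamma$ is nondecreasing and $w\le v\vee u$. Therefore
$$E'\sum_{i\in G}p_i\le E'\,\Gamma(v\vee u)+\Lambda\,(I_1+I_2), \tag{10}$$
where
$$I_1=\sum_{i\in G}E'\!\int_{v_i}^{\bar v}\bar F(t)\,y_i(t,w_{-i})\,\psi'(t)\,dt,$$
$$I_2=\frac1{k+1}\sum_{i\in G}E'\!\int_{v_i}^{\bar v}y_i(t,w_{-i})\,\psi'(t)\,dt .$$

*Step 3: The rent as a derivative.* The variable $u_i$ is independent of $(v_i,w_{-i},\theta)$ and exceeds $t$ with probability $\bar F(t)$. By (9),
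$$I_1=\sum_{i\in G}E'\big[\Gamma(v_i\vee u_i,w_{-i})-\Gamma(v_i,w_{-i})\big].$$
Let $\Phi(\theta)=E'[\Gamma(w)\mid\theta]$, which is a polynomial in $\theta$. Differentiating the product law of the $\xi_i$ gives the Margulis–Russo formula
$$\frac{d\Phi}{d\theta}=\sum_{i\in G}E'\big[\Gamma(v_i\vee u_i,w_{-i})-\Gamma(v_i,w_{-i})\,\big|\,\theta\big].$$
Because $\theta$ is uniform,
$$I_1=\Phi(1)-\Phi(0)\le E'\,\Gamma(v\vee u). \tag{11}$$
By (9) and the monotonicity of $\Gamma$,
$$I_2\le\frac1{k+1}\sum_{j\in G}E'\,\Gamma\big(\bar v,(v\vee u)_{-j}\big). \tag{12}$$

*Step 4: Comparison with a competitor.* Fix any competitor, write $\kappa=\kappa(\gamma)$, and put
$$B=\sum_{i\in G}E'[\psi(v_i)Y_i(v_i)],\qquad H=\sum_{i\in G}\bar v\,Y_i(\bar v).$$
Fix $j\in G$ and, for the analysis only, run the competitor three times. In the first run, $G$ reports $v$. In the second, $G$ reports $u$. In the third, seller $j$ reports $\bar v$. All other reports are fresh draws from $F$.

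The runs produce $\epsilon^1,\epsilon^2,\epsilon^3\in\mathcal E(K)$. Some $\epsilon\in\mathcal P$ lies below $\gamma(\epsilon^1\wedge\epsilon^2\wedge\epsilon^3)$. It satisfies
$$\psi(v_i\vee u_i)\,l(\epsilon_i)\le\kappa\big[\psi(v_i)\,l(\epsilon^1_i)+\psi(u_i)\,l(\epsilon^2_i)\big]\quad\text{for all } i\in G,$$
$$\psi(\bar v)\,l(\epsilon_j)\le\kappa\,(k+1)\,\bar v\,l(\epsilon^3_j).$$
Using this $\epsilon$ in (4) and taking expectations gives
$$E'\,\Gamma(v\vee u)\le2\kappa B,$$
$$E'\,\Gamma\big(\bar v,(v\vee u)_{-j}\big)\le2\kappa B+\kappa(k+1)\,\bar v\,Y_j(\bar v).$$
Together with (10)–(12), these bounds yield
$$E'\sum_{i\in G}p_i\le\kappa\,\big[2B+\Lambda(4B+H)\big]. \tag{13}$$

*Step 5: Averaging over the pricing group.* Let $P_G=\sum_{i\in G}P_i$. By Fubini's theorem,
$$B=\sum_{i\in G}\int_0^{\bar v}\psi'(t)\,E[Y_i(V)\mathbf 1\{V>t\}]\,dt .$$
Lemmas 2 and 3 give $EB\le P_G$, $E[\Lambda B]\le c_0P_G$ and $H\le P_G$. Hence (13) implies
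$$E\sum_{i\in G}p_i\le\kappa\,(2+5c_0)\,P_G=\kappa\,(7+10\sqrt2)\,P_G\le22\,\kappa P_G .$$

For $G_0$, run the competitor once for each member, with that member reporting $\bar v$ and the others drawn from $F$. There are at most two runs. Definition 5 and Lemma 2 bound the payment to $G_0$ by
$$\kappa\sum_{i\in G_0}\bar v\,Y_i(\bar v)\le\kappa\sum_{i\in G_0}P_i .$$
Summing over the groups and taking the infimum over competitors proves the theorem.

For Remark 1, replace every run in which a seller $j$ reports $\bar v$ by a profile in $\mathcal E(K)$ with $\epsilon_j=0$. The term $H$ and the payment to $G_0$ then vanish, and Lemma 2 is applied on $[0,\bar v']$. ■

**Proof. [Theorem 5]** Let $\beta=16\sqrt K$. For $a\in[0,1]^q$, define the profile $\epsilon^a$ and the compact set $\mathcal P$ by
$$\epsilon^a_i=\frac1{2\beta}\sum_{j:\,i\in T_j}a_jc_j,\qquad \mathcal P=\Big\{\epsilon^a:\ \sum_j(1-a_j)c_j\le\beta\Big\}.$$
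To show that $\mathcal P$ is a 1-range, it suffices by Theorem 1 and Lemma 1 to find an element below each $\epsilon\in\mathcal C(6\sqrt K)$.

Given $S$, place each seller with $\epsilon_i>1/2$ in a block of her own. Divide the others greedily into blocks of total loss in $(1/2,1]$, with at most one smaller block left over. There are at most $1+2\epsilon(S)$ blocks, each of influence at most $6\sqrt{eK}$. Therefore
$$\sum_{j:\,T_j\cap S\ne\emptyset}c_j=\omega(S)\le6\sqrt{eK}\,(1+2\epsilon(S)). \tag{14}$$

By linear programming duality, the minimum of $\sum_j(1-a_j)c_j$ over $a\in[0,1]^q$ with $\epsilon^a\le\epsilon$ equals
$$\max_{z\in[0,1]^n}\ \sum_jc_j\min\Big\{1,\sum_{i\in T_j}z_i\Big\}-2\beta\sum_iz_i\epsilon_i . \tag{15}$$
Here dual variables above 1 may be lowered to 1 without loss. Following the rounding in [25], include each $i$ in $S$ independently with probability $z_i$. Then $S$ meets $T_j$ with probability at least $(1-1/e)\min\{1,\sum_{i\in T_j}z_i\}$. Take expectations in (14) and use $6\sqrt e/(1-1/e)<16$. The first sum in (15) is then at most $\beta(1+2\sum_iz_i\epsilon_i)$. So (15) is at most $\beta$, as required.

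Run $M(\mathcal P)$, and let $a$ be the coordinatewise minimum of the at most four coefficient vectors it selects. Then $\epsilon^a$ is below the contracted profile, and $\sum_j(1-a_j)c_j\le4\beta$. Algorithm (8) is $\epsilon^a$-private and has bias at most $2\beta$. Its mean squared error is at most $4\beta^2+8\beta^2<56^2K$.

For $l(x)=x$, problem (4) is a linear program. The function $\psi$ has at most $k+1$ linear pieces, so by (9) each payment is determined by $O(n)$ values of $\Gamma$. ■

**Proof. [Theorem 7]** (a) Use the range (6) with $\gamma=4m$ and apply Theorem 2(a). The mean squared error is at most $11\cdot24^2K<80^2K$.

(b) Let $A$ be $\epsilon$-private and $K_1$-accurate, and let $A'$ be $\epsilon'$-private and $K_2$-accurate. Put $S=\{i:\epsilon_i\le\epsilon_i'\}$ and fix a database $D^0$. With independent coins, release
$$A(D_S,D^0_{\mathcal N\setminus S})+A'(D^0_S,D_{\mathcal N\setminus S})-Q(D^0).$$
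Each entry of $D$ is read by only one of the two algorithms. By additivity, the error is the sum of their errors. Hence
$$\epsilon\wedge\epsilon'\in\mathcal E\big((\sqrt{K_1}+\sqrt{K_2})^2\big). \tag{16}$$

Choose $\bar\epsilon$ with $(\bar\epsilon,\dots,\bar\epsilon)\in\mathcal E(K)$, and let $\mathcal P=\mathcal E(16K)\cap[0,\bar\epsilon]^n$. By (16), $\mathcal P$ contains the minimum of this constant profile and any three profiles in $\mathcal E(K)$. Also by (16), the minimum of four elements of $\mathcal P$ lies in $\mathcal E(16^2K)$.

It remains to check compactness. Let $\Omega$ be the closed convex hull of the values of $Q$. Projecting outputs onto $\Omega$ preserves privacy and accuracy. An algorithm is then a point in a product, indexed by $D$, of weakly compact spaces of probability measures on $\Omega$. This product is compact. Accuracy is a closed condition. So is privacy, jointly in the algorithm and the profile, when written using nonnegative continuous test functions. Thus $\mathcal P$ is the projection of a compact set, and Theorem 3 applies with $\gamma=1$. ■

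Both impossibility proofs use an elementary lemma about buying a fixed quantity from any one seller. We do not try to optimize its growth rate. Rescale so that $\bar v=1$. For $0<x<1$, let $F_x$ put mass $x^{1/(n-1)}$ on 1 and the remaining mass on $x$.

**Lemma 4:** Let $l$ be the identity and let $n\ge3$.

(a) Knowing $F_x$, one can truthfully buy a fixed quantity from a single seller at expected unit price at most $2x$.

(b) Suppose a mechanism satisfies IC and IR in expectation over its coins, and always has $\epsilon(\mathcal N)\ge\tau>0$. Then for some $x\in[e^{-(n-1)},1)$, its expected payment under $F_x$ is at least $\frac18\tau x\ln(n-1)$.

*Proof.* (a) Offer unit price $x$ to sellers $1,\dots,n-1$ in turn, stopping at the first acceptance. All refuse with probability $x$. In that case, buy from seller $n$ at unit price 1.

(b) Let one uniformly chosen seller report $x$ and all others report 1. Write $\pi(x)$ for the expected total payment and $y(x)$ for the chosen seller's expected privacy loss.

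Let $x=e^{-L}$ with $0<L\le n-1$. Under $F_x$, exactly one valuation equals $x$ with probability $n(1-e^{-L/(n-1)})\,x\ge Lx/2$. Expected payments are nonnegative at every report vector, so the expected payment under $F_x$ is at least $Lx\,\pi(x)/2$.

Put $R=\frac18\ln(n-1)$, $x_1=e^{-4R}=(n-1)^{-1/2}$ and $x_2=e^{-(n-1)}$. If the claim fails at both points, then
$$\pi(x_1)<\frac\tau2,\qquad \pi(x_2)<\frac{2R\tau}{n-1}.$$
IR gives $\pi(x_1)\ge\tau-y(x_1)$, so $y(x_1)>\tau/2$. By IC, lowering a report cannot lower that seller's expected payment. Therefore
$$\pi(x_2)\ge x_1y(x_1)>\frac{\tau}{2\sqrt{n-1}} .$$
The two bounds on $\pi(x_2)$ imply $\sqrt{n-1}<\frac12\ln(n-1)$, which is false. ■

**Proof. [Theorem 6]** Let $Q$ equal 0 on the all-zero database, 2 on the all-one database, and 1 elsewhere. Choose $K\in(1/4,1/\lambda^2)$. By Theorem 1, every profile in $\mathcal E(\lambda^2K)$ satisfies
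$$\epsilon(\mathcal N)\ge\tau:=2\ln\Big(\frac2{\lambda\sqrt K}-1\Big)>0 .$$

For any seller $i$, the estimate $d_i+1/2$ has error exactly $1/2$. Put $\epsilon_0=\ln(2/(K-1/4))$, and flip $d_i$ with probability $1/(1+e^{\epsilon_0})$ before forming this estimate. The mean squared error is at most $1/4+2e^{-\epsilon_0}=K$. Seller $i$ loses $\epsilon_0$ and the others lose nothing.

Lemma 4(a) gives $\mathrm{OPT}(F_x,K)\le2x\epsilon_0$. Lemma 4(b) then gives $\rho\ge\tau\ln(n-1)/(16\epsilon_0)$. ■

**Proof. [Theorem 8]** Put $K=1/(4\lambda^2)$ and $c=\ln(4/K)$, and choose an integer $m$ with $\ln m\ge(n+2)\,c\,e^{n}$. Let $X=\{1,\dots,m\}$. Define $Q(D)$ to be the basis vector $\mathbf e_j\in\mathbb R^m$ if every entry equals $j$, and zero if the entries are not all equal.

On input $(j,\dots,j)$, a $\frac14$-accurate algorithm lands in the open ball of radius $1/\sqrt2$ around $\mathbf e_j$ with probability at least $1/2$. These $m$ balls are disjoint. By privacy, each has probability at least $e^{-\epsilon(\mathcal N)}/2$ on any fixed input. So every profile in $\mathcal E(\lambda^2K)$ satisfies
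$$\epsilon(\mathcal N)\ge\ln(m/2)\ge\tfrac12\ln m .$$

A competitor can select one seller and apply $m$-ary randomized response with parameter $\ln m+c$ to her entry, obtaining $\hat j$. It then applies binary randomized response with parameter $c$ to the indicator that all entries equal $\hat j$. It outputs the resulting bit times $\mathbf e_{\hat j}$. Each step errs with probability at most $e^{-c}$, and the squared error never exceeds 2. The algorithm is therefore $K$-accurate.

Every seller loses $c$, which the competitor buys at unit price 1. The selected seller loses a further $\ln m+c$, which it buys as in Lemma 4(a). For $x\ge e^{-(n-1)}$,
$$\mathrm{OPT}(F_x,K)\le nc+2x(\ln m+c)\le3x\ln m .$$
Lemma 4(b), with $\tau=\frac12\ln m$, gives $\rho\ge\frac1{48}\ln(n-1)$. ■
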